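# Sharp restricted isometry conditions for off-the-grid spike estimation with continuous orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the localization of $K$ separated spikes by Continuous Orthogonal Matching Pursuit (COMP) without sliding. The guarantee of Bénard, Traonmilin, Aujol and Soubies requires a restricted isometry constant $\gamma$ of order $1/(\alpha K^2)$, where $\alpha$ is the ratio of the largest to the smallest amplitude. We prove that order $1/(\alpha\sqrt K)$ suffices, that the result is stable to noise, and that the localization error is linear in $\gamma$. The condition and the error bound are optimal in $\gamma$. For well separated spikes in a convex domain, the threshold is asymptotically $\sqrt{\mathrm e}/(\alpha\sqrt K)$. We also show that a number of Gaussian measurements nearly linear in $K$ suffices. Finally, unlike on a grid, extra iterations do not allow a restricted isometry constant independent of $K$.

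**Keywords:** off-the-grid sparse recovery, orthogonal matching pursuit, restricted isometry property, random measurements, over-parametrization

## 1. Introduction

In super-resolution, and in particular in localization microscopy, the unknown signal is a finite sum of point sources in a domain $\mathcal D\subset\mathbb R^d$, observed through a linear operator:
$$x_0=\sum_{i=1}^K a_i\delta_{t_i},\qquad y=Ax_0+w\in\mathbb C^m. \tag{1}$$
The amplitudes $a_i$ are real and nonzero, the positions $t_i\in\mathcal D$ are at mutual distances larger than $\epsilon$, and $w$ is a noise. We write
$$a_{\min}=\min_i|a_i|,\qquad \alpha=\frac{\|a\|_\infty}{a_{\min}},\qquad \kappa=\frac{\|a\|_2}{a_{\min}}\le\alpha\sqrt K .$$

COMP without sliding selects positions one at a time and never moves them. This makes it an inexpensive initialization for descent methods. Bénard, Traonmilin, Aujol and Soubies [4, Theorem 3.3] analysed it when $w=0$ and $A$ has a restricted isometry property (RIP) with constant $\gamma$, relative to a Gaussian kernel of width $\sigma$ and mutual coherence $\mu$. Their theorem assumes $\epsilon^2>18\ln(10/9)\sigma^2$ and
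$$\mu+\gamma\le\frac1{5K(4K\alpha-1)}. \tag{2}$$
It places each of the first $K$ selected positions within distance
$$\xi=\sigma\sqrt{2\ln\frac1{1-(4K\alpha-1)(\mu+\gamma)}} \tag{3}$$
of a true position. Up to logarithms, this leads to $m$ of order $K^6d$ random Fourier measurements, or $K^4d$ for unit amplitudes. The authors ask whether the condition on $\gamma$ can be relaxed [4, Section 3.4]. This article determines how far it can be relaxed.

### 1.1. Contributions

- In Section 3.2, we replace (2) by a condition in which $\gamma$ only has to be of order $1/\kappa$. The result allows noise and controls the amplitudes. In fixed dimension, the required separation does not grow with $K$. Under (2), the error bound improves from $\xi$ to at most $\xi^2/(2\sigma)$.
- In Section 3.3, we show that the condition and the error bound are optimal in $\gamma$, up to absolute constants, for each amplitude vector. We also find the exact constant in the threshold when $K$ and $\alpha$ are large.
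- In Section 3.4, we bound the number of measurements. Up to logarithms, $\alpha^2K^2d$ random Fourier measurements suffice for all signals at once, and $\alpha^2Kd$ Gaussian measurements suffice for a fixed signal.
- In Section 4, we construct operators with $\gamma=O(\ln K/\sqrt K)$ for which over-parametrized COMP fits the data exactly without approaching any true spike.

### 1.2. Related work

On a grid, Davenport and Wakin [6] showed that a RIP constant of order $1/\sqrt K$ gives recovery by OMP in $K$ steps, and Mo [13] found the sharp value $1/\sqrt{K+1}$. Zhang [18] proved that a constant independent of $K$ suffices with $O(K)$ steps. Tropp and Gilbert [17] proved $K$-step recovery of a fixed signal from a number of Gaussian measurements nearly linear in $K$. In these results a true atom, once selected, is removed exactly from the residual. Off the grid, each step leaves a dipole behind.

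For continuous dictionaries, Elvira, Gribonval, Soussen and Herzet [7] proved exact recovery for a family of kernels that excludes the Gaussian. Fannjiang and Liao [8] studied a modified OMP on fine grids, under a coherence condition of order $1/(\alpha K)$. After [4], the closest work is that of Han, Huang, Wang and Zhang [12], on one-dimensional low-pass Fourier data. They prove that COMP succeeds when the separation is large in terms of $\alpha$, and that some dependence on $\alpha$ is necessary. With sliding, they also obtain recovery from a number of random samples nearly quadratic in $K$. Like them, we follow the weighted errors $|a_i|\,\|s_i-t_i\|_2$ along the iterations. They do not treat the RIP or Gaussian measurements.

Kernel norms and dipoles come from [11, 15], and our induction on sums of dipoles follows the scheme of [4], although we use none of its estimates. Cumulative coherence is due to Tropp [16]. For Gaussian measurements, we combine the conditioning technique of Bolthausen [5] (see also [2]) with the Brownian structure of OMP residuals observed by Fletcher and Rangan [9].

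## 2. Continuous Orthogonal Matching Pursuit without sliding

Since amplitudes are real, we give $\mathbb C^m$ the real part of its Hermitian product. Starting from $r_0=y$, COMP performs the following operations for $l=0,1,\dots$

1. Form the correlation $f_l(s)=\langle r_l,A\delta_s\rangle$.
2. Choose $s^*_{l+1}\in\arg\max_{s\in\mathcal D}|f_l(s)|$.
3. Fit real amplitudes to $s_1^*,\dots,s^*_{l+1}$ by least squares, and let $r_{l+1}$ be the residual.

A *run* is any sequence produced in this way. Runs exist if $\mathcal D$ is compact and $s\mapsto A\delta_s$ is continuous. Over-parametrized COMP is the same algorithm, continued beyond $K$ steps until the residual is small.

**Definition 1 (Success).** A run *succeeds* if $s_1^*,\dots,s_K^*$ can be relabelled $s_1,\dots,s_K$ so that $\|s_i-t_i\|_2\le\sigma/2$ for every $i$. We then write $b_i$ for the amplitude of $s_i$ after step $K$.

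## 3. Theoretical study of COMP without sliding

Throughout, $C$ and $c$ denote positive absolute constants.

### 3.1. Definitions

Let $h(s,t)=\exp(-\|s-t\|_2^2/(2\sigma^2))$. For finite signed measures, set $\langle z,z'\rangle_h=\iint h\,\mathrm dz\,\mathrm dz'$, with associated norm $\|\cdot\|_h$. Let $\Sigma_{K,\epsilon}$ be the set of measures carried by at most $K$ points of $\mathcal D$ at mutual distances larger than $\epsilon$. Its secant set is $\mathcal S(\Sigma_{K,\epsilon})=\Sigma_{K,\epsilon}-\Sigma_{K,\epsilon}$. We use the same RIP as [4].

**Definition 2 (RIP).** The operator $A$ has the $\gamma$-RIP if
$$(1-\gamma)\|z\|_h^2\le\|Az\|_2^2\le(1+\gamma)\|z\|_h^2\qquad\text{for all }z\in\mathcal S(\Sigma_{K,\epsilon/3}).$$

**Definition 3 (Cumulative coherence).** We set
$$\nu=\max_i\sum_{j\ne i}\exp\Big(-\frac{\|t_i-t_j\|_2^2}{18\sigma^2}\Big).$$

The constant $\mu$ of [4] bounds the normalized scalar product of any two $\epsilon/3$-separated dipoles. Taking two Dirac masses gives $\mu\ge\mu_0:=\exp(-\epsilon^2/(18\sigma^2))$, so that $\nu\le(K-1)\mu$. Moreover, by comparison of volumes, at most $(2k+3)^d\le5^{kd}$ positions lie at a distance in $(k\epsilon,(k+1)\epsilon]$ from $t_i$. Hence $\nu\le2\cdot5^d\mu_0$ whenever $5^d\mu_0\le1/2$, for every $K$.

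### 3.2. Main theorem

**Theorem 3.1.** *Let $x_0\in\Sigma_{K,\epsilon}$ and $y$ be as in (1), and let $A$ have the $\gamma$-RIP. Suppose that*
$$\theta:=\gamma\|a\|_2+\nu\|a\|_\infty+\|w\|_2\le\frac{a_{\min}}{10}. \tag{4}$$
*Then every run of COMP succeeds. For every $i$, we have $|b_i-a_i|\le2\theta$ and*
$$\|s_i-t_i\|_2\le3\sigma\min\Big\{\frac{\theta}{|a_i|},\ \sqrt K\,\gamma+\nu+\frac{\|w\|_2}{|a_i|}\Big\}. \tag{5}$$

Without noise, (4) holds as soon as
$$\sqrt K\,\gamma+(K-1)\mu\le\frac1{10\alpha}.$$
Condition (2) gives $\alpha K(\mu+\gamma)\le1/15$, so it implies (4). Since $\xi^2\ge6\sigma^2K(\mu+\gamma)$, the bound (5) is then at most $\xi^2/(2\sigma)$, which is smaller than $\xi$. Theorem 3.1 therefore contains [4, Theorem 3.3]. Condition (4) also follows from the hypothesis $\mu+\gamma\le1/(10(4K-1))$ used for unit amplitudes in [4, Theorem 3.4].

The separation can be smaller as well. Condition (2) forces $\epsilon\ge c\sigma\sqrt{\ln K}$, whereas $\epsilon\ge C\sigma\sqrt{d+\ln\alpha}$ already gives $\nu\alpha\le1/20$.

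The proof, in Appendix B, applies the RIP to the whole residual rather than to one spike at a time, which produces $\|a\|_2$. It also tests the residual against $\delta_s-\delta_{t_i}$, whose norm vanishes as $s\to t_i$. This gives an error linear in $\gamma$.

### 3.3. Optimality of the RIP condition

**Theorem 3.2.** *Fix amplitudes with $|a_1|=\|a\|_\infty$, let $0<\gamma\le2/5$, and take $w=0$. Let $\epsilon$ be large enough. For all $\epsilon$-separated positions and every compact $\mathcal D$ containing the balls $B(t_i,\sigma)$, there is an operator with the $\gamma$-RIP such that:*

*(i) if $\gamma\|a\|_2\ge4a_{\min}$, no run succeeds;*

*(ii) every successful run has $\|s_1-t_1\|_2\ge\sigma\gamma\|a\|_2/(2|a_1|)$.*

Thus, at large separation, the critical RIP constant lies between $1/(10\kappa)$ and $4/\kappa$ for every amplitude vector with $\kappa\ge10$. The amplitudes matter because the dipole left at a strong spike can have norm about $\gamma\|a\|_2$, and it then competes with the weakest spike. A short dipole of norm one and mass zero has a correlation peak of about $\mathrm e^{-1/2}$. This explains the constant in the next result.

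**Theorem 3.3.** *Let $\tau>0$, $\gamma=\tau/(\alpha\sqrt K)$ and $w=0$. There is $n_0$, depending only on $\tau$, such that the following holds for $K,\alpha\ge n_0$.*

*(i) If $\tau<\sqrt{\mathrm e}$, $\mathcal D$ is convex, $\nu\alpha\le1/n_0$ and $A$ has the $\gamma$-RIP, then every run succeeds.*

*(ii) If $\tau>\sqrt{\mathrm e}$ and $a=(\alpha,\dots,\alpha,1)$, then for positions and domains as in Theorem 3.2 there is an operator with the $\gamma$-RIP for which no run succeeds.*

Both theorems are proved in Appendix C.

### 3.4. Number of measurements

Random Fourier operators have the $\gamma$-RIP when $m$ is of order $\gamma^{-2}K^2d$, up to logarithms [3, 11]. For bounded $\alpha$, Theorem 3.1 thus reduces $K^6d$ to $K^3d$. We obtain more by studying the correlations directly, for two ensembles.

- *Gaussian measurements:* $Az=m^{-1/2}(\int Z_j\,\mathrm dz)_{j\le m}$, where the $Z_j$ are independent smooth centered Gaussian fields with covariance $h$. This is the off-the-grid analogue of a Gaussian matrix. Here ties in COMP are broken by taking the lexicographically smallest maximizer.
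- *Fourier measurements:* $Az=m^{-1/2}(\int\mathrm e^{-\mathrm i\langle\omega_j,t\rangle}\mathrm dz(t))_{j\le m}$, with independent $\omega_j\sim\mathcal N(0,\sigma^{-2}I_d)$.

We say that $x_0$ is *$\zeta$-localized* if COMP succeeds with
$$\|s_i-t_i\|_2\le3\sigma\,\frac{\zeta a_{\min}+\nu\|a\|_\infty}{|a_i|}\qquad\text{for all }i.$$

**Theorem 3.4.** *Let $\mathcal D$ be a compact subset of a ball of radius $R\sigma$, with $R\ge2$. Let $w=0$, $0<\zeta\le1/20$ and $0<p\le1/2$. Consider signals with $\nu\alpha\le1/20$.*

*(i) For Gaussian measurements, a fixed signal is $\zeta$-localized with probability at least $1-p$ if*
$$m\ge C\zeta^{-2}\kappa^2\big(d\ln R+\ln(\kappa/p)\big).$$

*(ii) Let $L\ge1$. For Fourier measurements, with probability at least $1-p$, all signals with $\|a\|_1\le La_{\min}$ are $\zeta$-localized if*
$$m\ge C\zeta^{-2}L^2d\,\ln\frac{dRL}{\zeta p}.$$

Recall that $\kappa^2\le\alpha^2K$ and $\|a\|_1\le\alpha Ka_{\min}$. For bounded $\alpha$, part (i) gives the nearly linear dependence on $K$ known on a grid [17]. The proof is in Appendix D.

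## 4. Limits of over-parametrization under the RIP

In view of [18], one might expect extra iterations to allow a RIP constant independent of $K$. With Definition 2, this is false.

**Theorem 4.1.** *Let $K$ be large enough and $\epsilon\ge3\sigma$. Let $x_0=\sum_{i=1}^K\delta_{t_i}$ be $\epsilon$-separated, with $\nu\le1/10$, and supported in a compact set $\mathcal D_1$. Let $\mathcal D=\mathcal D_0\cup\mathcal D_1$, where $\mathcal D_0$ is a closed ball of diameter $\sigma$ far enough from $\mathcal D_1$. There is an operator $A$ such that:*

*(i) $A$ has the RIP on $\mathcal S(\Sigma_{K',\epsilon/3})$ for every $K'$, with constant $\gamma\le C\ln K/\sqrt K$;*

*(ii) every run on $y=Ax_0$ reaches a zero residual in finitely many steps, having selected positions only in $\mathcal D_0$.*

Hence, for guarantees valid on all domains, no number of iterations relaxes the order $1/\sqrt K$ by more than a logarithm. The reason is that the RIP only concerns clusters of at most two points, while over-parametrized COMP can build larger ones. The proof is in Appendix E.

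## 5. Conclusion

COMP without sliding localizes well separated spikes in $K$ steps when $\gamma\|a\|_2$ is small compared with $a_{\min}$, and it can fail otherwise. This answers the question of [4] on the RIP constant. The constants $1/10$ and $4$ are not optimized, and we identify the exact one only for large $K$ and $\alpha$. The nearly linear bound on $m$ concerns Gaussian measurements, and our Fourier bound is quadratic. Theorem 4.1 uses a domain with two components and a specially built operator. It does not exclude a benefit of over-parametrization for the operators met in microscopy.

## A. Appendix: Proofs of technical results

In all appendices we rescale so that $\sigma=1$, and we omit the subscripts of norms and scalar products when there is no ambiguity. Let $H$ be the completion of the space of measures for $\|\cdot\|_h$. The map $t\mapsto\delta_t$ is smooth from $\mathbb R^d$ to $H$. For a function $g$, write $g(z)=\int g\,\mathrm dz$ and $\|g\|_{C^1}=\sup\max(|g|,\|\nabla g\|)$. A *dipole* is a measure carried by at most two points, at distance at most $1$. Set $c_0=1.128$.

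**Lemma A.1.** *Let $\pi$ be carried by $\{s,t\}$, with $\rho=\|s-t\|\le1$. Then $\|\delta_s-\delta_t\|\le\rho\le c_0\|\delta_s-\delta_t\|$. For $g$ of class $C^1$, with suprema over the segment $[s,t]$,*
$$|g(\pi)|\le c_0\big(\sup g^2+\sup\|\nabla g\|^2\big)^{1/2}\|\pi\|\le1.6\,\|g\|_{C^1}\|\pi\|.$$

*Proof.* We may assume $\rho>0$. The ratio $\|\delta_s-\delta_t\|^2/\rho^2=2(1-\mathrm e^{-\rho^2/2})/\rho^2$ decreases on $(0,1]$ from $1$ to $2(1-\mathrm e^{-1/2})>c_0^{-2}$. This is the first claim. Write
$$\pi=\lambda_1\frac{\delta_s+\delta_t}2+\lambda_2\frac{\delta_s-\delta_t}\rho .$$
The two terms are orthogonal, and $\|(\delta_s+\delta_t)/2\|^2\ge(1+\mathrm e^{-1/2})/2>c_0^{-2}$. Hence $\lambda_1^2+\lambda_2^2\le c_0^2\|\pi\|^2$. As $|g(\pi)|\le|\lambda_1|\sup|g|+|\lambda_2|\sup\|\nabla g\|$, the Cauchy–Schwarz inequality concludes. □

Let $V_i=\{s\in\mathcal D:\|s-t_i\|\le\|s-t_j\|\text{ for all }j\}$. A *test measure at $i$* is either a Dirac mass at a point of $V_i$, or a dipole supported in $\mathcal D\cap B(t_i,1)$. When $\nu\le1/10$, the distances $\|t_i-t_j\|$ are at least $\sqrt{18\ln10}>6.4$, so all test measures at $i$ are supported in $V_i$.

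**Lemma A.2.** *Suppose $\nu\le1/10$. For each $j$, let $\pi_j$ be carried by $\{t_j,s_j\}\subset\mathcal D$, with $\|s_j-t_j\|\le1/2$. For every test measure $\varphi$ at $i$,*
$$\sum_{j\ne i}|\langle\pi_j,\varphi\rangle|\le\nu\|\varphi\|\max_j\|\pi_j\|.$$
*Moreover, $(1-\nu)\sum_j\|\pi_j\|^2\le\|\sum_j\pi_j\|^2\le(1+\nu)\sum_j\|\pi_j\|^2$.*

*Proof.* Let $j\ne i$ and $\Delta=\|t_i-t_j\|>6.4$. We claim that
$$|\langle\pi_j,\varphi\rangle|\le\mathrm e^{-\Delta^2/18}\|\pi_j\|\|\varphi\|. \tag{6}$$

If $\varphi=\delta_s$ with $s\in V_i$, then $s$ is at distance at least $\rho=(\Delta-1)/2$ from $[t_j,s_j]$. Lemma A.1 gives (6) with the factor $c_0\sqrt{1+\rho^2}\,\mathrm e^{-\rho^2/2}$ in place of $\mathrm e^{-\Delta^2/18}$.

If $\varphi$ is a dipole, the two segments are at distance at least $\rho=\Delta-3/2$. There, $h$ and its first and second directional derivatives are bounded by $\rho^2\mathrm e^{-\rho^2/2}$. Applying Lemma A.1 in each variable gives the factor $2.56\rho^2\mathrm e^{-\rho^2/2}$.

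At $\Delta=6.4$ these factors are less than $0.09$ and $0.001$, while $\mathrm e^{-\Delta^2/18}>0.1$. For $\Delta\ge6.4$, their logarithmic derivatives in $\Delta$ are at most $(2-\Delta)/4<-\Delta/9$. This proves (6). The first assertion follows by summation. For the second, take $\varphi=\pi_i$ in (6) and use $2\|\pi_i\|\|\pi_j\|\le\|\pi_i\|^2+\|\pi_j\|^2$. □

**Lemma A.3.** *Let $A$ have the $\gamma$-RIP, and let $F\subset\mathcal S(\Sigma_{K,\epsilon/3})$ be a linear space. Then $|\langle Az,Az'\rangle-\langle z,z'\rangle|\le\gamma\|z\|\|z'\|$ for $z,z'\in F$. This applies to $F=\operatorname{span}(\delta_s,\delta_t)$ for all $s,t\in\mathcal D$.*

*Proof.* A symmetric bilinear form on a Euclidean space has the same norm as its quadratic form. □

**Lemma A.4.** *If $\mathcal D$ is compact, the elements of norm one of $\bigcup_{K'}\mathcal S(\Sigma_{K',\epsilon/3})$ form a relatively compact subset of $H$.*

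*Proof.* The number of support points is bounded. From any sequence, extract a subsequence along which this number is constant and the points converge. At most two points have the same limit. For each such pair $s_n\ne t_n$, replace $\delta_{s_n}$ in the basis of Dirac masses by $(\delta_{s_n}-\delta_{t_n})/\|s_n-t_n\|$. After another extraction, this basis converges in $H$ to a family of distinct Dirac masses and at most one directional derivative at each of them. The limit family is linearly independent, because the Fourier transform of the Gaussian is positive. The coefficients are therefore bounded, and a last extraction concludes. □

## B. Appendix: Proofs for Theorem 3.1

Assume $\nu\le1/10$. A *state* consists of a set $I\subset\{1,\dots,K\}$ and, for $i\in I$, a number $b_i$ and a point $s_i\in\mathcal D$ with $\rho_i:=\|s_i-t_i\|\le1/2$. We set $\pi_i=a_i\delta_{t_i}-b_i\delta_{s_i}$ for $i\in I$ and $\pi_i=a_i\delta_{t_i}$ otherwise. We also set
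$$z=\sum_i\pi_i,\quad N=\max_i\|\pi_i\|,\quad \Lambda=\max\Big(1,\max_i\frac{\|\pi_i\|}{|a_i|}\Big),\quad M=\max_{i\notin I}|a_i|.$$

A function $f$ on $\mathcal D$ is *$\eta$-close* to the state if:

- **(a)** $|f(\varphi)-\langle\pi_i,\varphi\rangle|\le\eta\|\varphi\|$ for every $i$ and every test measure $\varphi$ at $i$ such that the supports of $\varphi$ and $\pi_i$ together contain at most two points;
- **(b)** for $i\in I$, we have $f(s_i)=0$ and $|f|\le\|\pi_i\|+2\eta$ on $V_i$.

In this case, for $i\in I$, taking $\varphi=\delta_{s_i}$ gives $|a_ih(s_i,t_i)-b_i|\le\eta$. Since
$$\|\pi_i\|^2=a_i^2(1-\mathrm e^{-\rho_i^2})+(a_ih(s_i,t_i)-b_i)^2,$$
we obtain
$$\|\pi_i\|\le|a_i|\rho_i+\eta,\qquad|a_i-b_i|\le\eta+|a_i|\rho_i^2/2. \tag{7}$$

The first lemma describes one selection.

**Lemma B.1.** *Let $|I|<K$, and let $f$ satisfy (a) with $\eta\le M/9$. Suppose that $|f|<M-\eta$ on $V_i$ for all $i\in I$. If $s$ maximizes $|f|$, there is $i\notin I$ such that*
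$$a_if(s)>0,\qquad|a_i|\ge M-2\eta,\qquad|a_i|\,\|s-t_i\|\le2c_0\eta.$$

*Proof.* Applying (a) at the strongest spike outside $I$ gives $|f(s)|\ge M-\eta$. Hence $s\in V_i$ for some $i\notin I$, and (a) gives $|a_i|h(s,t_i)\ge M-2\eta>\eta$. The first two claims follow. Also $h(s,t_i)\ge7/9>\mathrm e^{-1/2}$, so $\|s-t_i\|\le1$.

The test measure $\varphi=\delta_s-\delta_{t_i}$ satisfies $\langle\delta_{t_i},\varphi\rangle=-\|\varphi\|^2/2$. By maximality and (a),
$$0\le\operatorname{sign}(a_i)f(\varphi)\le-|a_i|\|\varphi\|^2/2+\eta\|\varphi\|.$$
Thus $|a_i|\|\varphi\|\le2\eta$, and Lemma A.1 concludes. □

The next proposition contains the induction. It is also used in Appendix D.

**Proposition B.2.** *Let $\eta_0\le a_{\min}/9$ and consider a run. Assume the following whenever its first $l<K$ positions can be labelled $(s_i)_{i\in I}$, with $|I|=l$ and $\rho_i\le1/2$: for some coefficients $b_i$, a positive multiple of $f_l$ is $\eta$-close to the resulting state, with $\eta\le\Lambda\eta_0$.*

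*Then the run succeeds, and $|a_i|\rho_i\le2c_0\eta_0$ for all $i$. At each step, $\eta\le\eta_0$, $N\le M$, and Lemma B.1 applies.*

*Proof.* Suppose that the first $l<K$ positions can be labelled so that $|a_i|\rho_i\le2c_0\eta_0$. This holds for $l=0$, and it implies $\rho_i\le2c_0/9<1/2$. By (7),
$$\|\pi_i\|\le(2c_0+\Lambda)\eta_0\qquad(i\in I). \tag{8}$$
If $\Lambda>1$, it is attained at some $i\in I$, and (8) gives $9\Lambda\le2c_0+\Lambda$, which is impossible. So $\Lambda=1$, $\eta\le\eta_0$ and $N\le M$.

Let $f$ be the multiple of $f_l$ in the assumption. On $V_i$ with $i\in I$, property (b) gives
$$|f|\le(2c_0+3)\eta_0<\tfrac89M\le M-\eta.$$
By Lemma B.1, the next position receives a new label and satisfies the same bound. □

It remains to verify the assumption under the RIP.

**Lemma B.3.** *Let $A$ have the $\gamma$-RIP. For a state, let $f(s)=\langle Az+w,A\delta_s\rangle$ and*
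$$\eta=\gamma\sqrt{1+\nu}\,\Big(\sum_j\|\pi_j\|^2\Big)^{1/2}+\nu N+\sqrt{1+\gamma}\,\|w\|. \tag{9}$$
*For every test measure $\varphi$ at $i$,*
$$|f(\varphi)-\langle A\pi_i,A\varphi\rangle|\le\eta\|\varphi\|. \tag{10}$$
*If the $b_i$ are least-squares amplitudes, then $f$ is $\eta$-close to the state.*

*Proof.* Let $s,s'\in V_i$. The sets $\{s\}\cup\{t_j:j\ne i\}$ and $\{s'\}\cup\{s_j:j\in I\setminus\{i\}\}$ have at most $K$ points. Each is $\epsilon/3$-separated: points attached to two spikes at distance $\Delta$ are at distance at least $(\Delta-1)/2>\Delta/3$. Lemma A.3 therefore applies to the space $F$ of measures carried by the union of these two sets.

Choose $s,s'$ so that they carry $\varphi$. Then $F$ contains $\varphi$ and $z-\pi_i$, and Lemma A.2 gives
$$|\langle A(z-\pi_i),A\varphi\rangle|\le(\gamma\|z-\pi_i\|+\nu N)\|\varphi\|.$$
Also $|\langle w,A\varphi\rangle|\le\sqrt{1+\gamma}\|w\|\|\varphi\|$. Bounding $\|z-\pi_i\|$ by Lemma A.2 proves (10).

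In the situation of (a), choose $s,s'$ to carry both $\varphi$ and $\pi_i$. Then $z\in F$, so
$$|\langle Az,A\varphi\rangle-\langle\pi_i,\varphi\rangle|\le(\gamma\|z\|+\nu N)\|\varphi\|,$$
and (a) follows in the same way.

The normal equations give $f(s_i)=0$. Finally, $|\langle A\pi_i,A\delta_s\rangle|\le(1+\gamma)\|\pi_i\|\le\|\pi_i\|+\eta$ by Cauchy–Schwarz and the RIP. With (10), this proves (b). □

*Proof of Theorem 3.1.* Condition (4) gives $\gamma,\nu\le1/10$. Since $\|\pi_j\|\le\Lambda|a_j|$, the quantity (9) is at most $\Lambda\eta_0$, where
$$\eta_0=1.05\,\theta\le0.105\,a_{\min}<a_{\min}/9.$$
Proposition B.2 gives success and $|a_i|\rho_i\le2c_0\eta_0\le3\theta$.

At the step which selects $s_i$ we have $N\le M$, hence $\eta\le1.05\big((\sqrt K\gamma+\nu)M+\|w\|\big)$. Lemma B.1 gives $|a_i|\ge0.79M$ and $|a_i|\rho_i\le2c_0\eta$. As $2c_0\cdot1.05/0.79<3$, the second bound in (5) follows.

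After step $K$, Lemma B.3 and (8) still hold, so again $\eta\le\eta_0$. By (7), $|a_i-b_i|\le(1+c_0/2)\eta_0\le2\theta$. □

## C. Appendix: Proofs for Theorems 3.2 and 3.3

*Proof of Theorem 3.2 and of Theorem 3.3 (ii).* We may assume $a_1>0$. Fix a unit vector $\mathbf n\in\mathbb R^d$ and $\gamma_0>0$ with $\gamma_0+\gamma_0^2<\gamma$.

**a) The operator.** Let $u=x_0/\|x_0\|$, and let $v$ be the derivative of $t\mapsto\delta_t$ at $t_1$ in the direction $\mathbf n$. Then $\|v\|=1$ and $\langle v,\delta_{t_1+s}\rangle=\langle s,\mathbf n\rangle\mathrm e^{-\|s\|^2/2}$. On $H$, define
$$Tz=z+\gamma_0\langle v,z\rangle u.$$
Expanding the square gives
$$\big|\|Tz\|^2-\|z\|^2\big|\le\big(\gamma_0(1+|\langle u,v\rangle|)+\gamma_0^2\big)\|z\|^2,$$
and $\langle u,v\rangle\to0$ as $\epsilon\to\infty$. By Lemma A.4, there is an orthogonal projection $P$ of finite rank with $\|Tz-PTz\|\le\|z\|/\epsilon$ on the secant set. For large $\epsilon$, the operator $A=PT$, whose range we identify with $\mathbb R^m$, has the $\gamma$-RIP.

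**b) Passage to the limit.** Consider a sequence of configurations with $\epsilon\to\infty$, each with a successful run. Along a subsequence, the order in which the spikes are visited is constant and the offsets $s_i-t_i$ converge.

The scalar products $\langle A\delta_{t_i+s},A\delta_{t_j+s'}\rangle$ converge uniformly for $s,s'\in B(0,1)$. Their limits are those of a decoupled model, in which the $K$ balls lie in $K$ orthogonal copies of $H$ and the operator is $T$, with $u\perp v$. The correlations $f_l$ are rational functions of these scalar products. The denominators are Gram determinants of selected atoms, and their limits are nonzero because $T$ is invertible.

The limit offsets therefore form a run of the decoupled model. It visits each ball once, within $1/2$ of its center. We now study this run. Note that $y=Tx_0=x_0$ and $\|x_0\|=\|a\|_2$ in this model.

**c) The first step.** Let $\beta_0=\gamma_0\|a\|_2$. The first correlation is represented by $T^*x_0=x_0+\beta_0v$. On the first ball it equals $(a_1+\beta_0\langle s,\mathbf n\rangle)\mathrm e^{-\|s\|^2/2}$. Its modulus has a unique maximum there, which exceeds $a_1=\|a\|_\infty$. So the first position is in the first ball, at the offset $\rho\mathbf n$ given by
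$$a_1\rho=\beta_0(1-\rho^2),\qquad\rho>0. \tag{11}$$
By b), $\rho\le1/2$.

**d) The last step.** Let $K\ge2$. After $l$ steps, $1\le l<K$, let $S$ be the span of the selected Dirac masses and $Q$ the orthogonal projection onto $S^\perp$. The residual is $r=x_0-T\hat x=\lambda x_0-\hat x$, with $\hat x\in S$ and $\lambda\in\mathbb R$. It is nonzero, since $r=T(x_0-\hat x)$ and $x_0\notin S$.

As $\langle r,x_0\rangle=\|r\|^2$, the correlation is represented by
$$f=T^*r=r+\beta v,\qquad\beta=\beta_0\|r\|^2/\|a\|_2^2.$$
Since $f\perp S$, we have $f=Q(\lambda x_0+\beta v)$. Using $v\perp x_0$,
$$\|r\|^2=\langle f,x_0\rangle=\lambda\|Qx_0\|^2-\beta a_1\rho\,\mathrm e^{-\rho^2}.$$
Thus $\lambda>0$ and $\beta/\lambda\le\beta_0\|Qx_0\|^2/\|a\|_2^2$.

On an unvisited ball, $f(s)=\lambda a_i\mathrm e^{-\|s\|^2/2}$. The run therefore selects the remaining centers in decreasing order of $|a_i|$. Just before its last step, $\max|f|=\lambda a_{\min}$ and
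$$\|Qx_0\|^2=a_{\min}^2+a_1^2(1-\mathrm e^{-\rho^2})\le a_{\min}^2+\beta_0^2.$$
At the offset $s=(\rho-1)\mathbf n$ of the first ball,
$$\langle Qx_0,\delta_s\rangle=a_1\mathrm e^{-1/2}\mathrm e^{-\rho^2/2}(\mathrm e^\rho-1)\ge a_1\rho\,\mathrm e^{-1/2},$$
because $\mathrm e^\rho-1\ge\rho\,\mathrm e^{\rho/2}$. Also $|\langle Qv,\delta_s\rangle|\le1$. With (11), the inequality $f(s)\le\lambda a_{\min}$ now implies
$$\gamma_0\kappa\big(\mathrm e^{-1/2}(1-\rho^2)-\kappa^{-2}-\gamma_0^2\big)\le1. \tag{12}$$

**e) Conclusion.** For Theorem 3.2, take $\gamma_0=3\gamma/4\le0.3$. By (11), $\rho\ge\frac9{16}\gamma\|a\|_2/a_1$. So runs violating (ii) cannot exist for arbitrarily large $\epsilon$. If $\gamma\kappa\ge4$, then $\kappa\ge10$ and $K\ge2$. The left side of (12) is then at least $3(0.45-0.01-0.09)>1$. So successful runs cannot exist for arbitrarily large $\epsilon$, which proves (i).

For Theorem 3.3 (ii), take $\gamma_0=\gamma(1-\gamma)$. As $K,\alpha\to\infty$, we have $\gamma_0\kappa\to\tau$ and $\rho\le\gamma_0\kappa/\alpha\to0$. The left side of (12) tends to $\tau\mathrm e^{-1/2}>1$, which gives the same contradiction. □

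*Proof of Theorem 3.3 (i).* Normalize $a_{\min}=1$ and fix $\tau'\in(\tau,\sqrt{\mathrm e})$. The number $\zeta=\gamma\sqrt K+\gamma\alpha+\nu\alpha$ is as small as we wish when $n_0$ is large. We prove by induction that the selected positions receive distinct labels with
$$|a_i|\rho_i\le\tau',\qquad\rho_i\le\sqrt\zeta. \tag{13}$$
Assume this after $l<K$ steps. Take the least-squares amplitudes, $f=f_l$, and $\eta$ as in (9).

**a) Size of $\eta$.** We have $\eta\le2\zeta N$, and (7) gives $\|\pi_i\|\le\tau'+\eta$ for $i\in I$. For small $\zeta$, it follows that $N\le2M$ and $\eta\le4\zeta M$. Moreover,
$$\Big(\sum_j\|\pi_j\|^2\Big)^{1/2}\le\|a\|_2+\sqrt K(\tau'+\eta).$$
Thus $\eta\le\sqrt{1+\zeta}\,(\tau+\zeta\tau'+\zeta\eta)+2\zeta$, and so $\eta\le\tau+O(\zeta)$.

**b) Visited cells.** Let $i\in I$ and $s\in V_i$. Write $\pi_i=a_i(\delta_{t_i}-\delta_{s_i})+(a_i-b_i)\delta_{s_i}$. The kernel is $\mathrm e^{-1/2}$-Lipschitz in each variable. By (10), Lemma A.3 and (7),
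$$|f(s)|\le|a_i|(\mathrm e^{-1/2}\rho_i+2\gamma)+(1+\gamma)|a_i-b_i|+\eta\le\big(\mathrm e^{-1/2}\tau'+O(\sqrt\zeta)\big)M.$$
This is less than $M-\eta$ for small $\zeta$. By Lemma B.1, the next position $s$ receives a label $i\notin I$, with $a_if(s)>0$ and $\rho:=\|s-t_i\|=O(\zeta)$. In particular $\rho\le\sqrt\zeta$.

**c) The new error.** Let $\lambda=\sqrt\zeta$ and $s'=s-\lambda(s-t_i)$, which lies in $\mathcal D$ by convexity. Apply (10) to $\delta_s-\delta_{s'}$. Apply Lemma A.3 to $\delta_{t_i}$ paired with each of $\delta_s-\delta_{t_i}$ and $\delta_{s'}-\delta_{t_i}$. By maximality of $s$,
$$0\le\operatorname{sign}(a_i)\big(f(s)-f(s')\big)\le|a_i|\big(h(s,t_i)-h(s',t_i)+2\gamma\rho\big)+\eta\lambda\rho.$$
Since $h(s',t_i)-h(s,t_i)\ge\mathrm e^{-\rho^2/2}\lambda(1-\lambda/2)\rho^2$, we get
$$|a_i|\rho\le\frac{\mathrm e^{\rho^2/2}}{1-\lambda/2}\Big(\eta+\frac{2\gamma\alpha}\lambda\Big)\le\tau+O(\sqrt\zeta)\le\tau'.$$
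This proves (13) for the new position. □

## D. Appendix: Proofs for Theorem 3.4

All $C^1$ norms are taken on a ball $\mathcal B\supset\mathcal D$ of radius $R$. Suppose that $f(s)=\langle z,\delta_s\rangle+g(s)$ for a state, and that $f(s_i)=0$ for $i\in I$. By Lemmas A.1 and A.2, $f$ is then $\eta$-close to the state, with $\eta=\nu N+1.6\|g\|_{C^1}$.

We apply Proposition B.2 with $\eta_0=\zeta a_{\min}+\nu\|a\|_\infty\le a_{\min}/10$. It suffices to write a positive multiple of $f_l$ in the above form, with
$$1.6\,\|g\|_{C^1}\le\Lambda\zeta a_{\min}. \tag{14}$$

*Proof of (i).* Write $Z=(Z_1,\dots,Z_m)$, so that $Az=m^{-1/2}Z(z)$. Let $G$ denote a scalar centered Gaussian field with covariance $h$. The symbol $P_E$ denotes the orthogonal projection onto a space $E$.

**a) Orthogonal increments.** While $r_l\ne0$, set $q_l=r_l/\|r_l\|^2$, with $q_{-1}=0$. For $k\le l$ we have $\langle r_l,r_k\rangle=\|r_l\|^2$, hence $\langle q_l,q_k\rangle=\|q_k\|^2$. A nonzero residual strictly decreases at the next step, since $f_l(x_0)=\|r_l\|^2\ne0$. Therefore
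$$q_l=\sum_{k=0}^l\beta_kv_k,\qquad\sum_{k=0}^l\beta_k^2=\|r_l\|^{-2},$$
where $\beta_kv_k=q_k-q_{k-1}$, $\beta_k>0$, and the $v_k$ are orthonormal. Set
$$U_l=\operatorname{span}(v_0,\dots,v_l),\qquad U_{-1}=\{0\},\qquad E_l=\operatorname{span}(x_0,\delta_{s_1^*},\dots,\delta_{s_l^*}).$$

**b) Conditioning.** For a subspace $U\subset\mathbb R^m$ and a finite-dimensional space $E$ of finitely supported measures, define
$$\Pi_{U,E}Z(s)=(\mathrm{Id}-P_U)\,Z(\delta_s-P_E\delta_s).$$
For deterministic spaces, $\Pi Z$ and $Z-\Pi Z$ are jointly Gaussian and uncorrelated, hence independent. The second field determines $Z(z)$ for $z\in E$, and the function $\langle v,Z(\cdot)\rangle$ for $v\in U$. If $\Pi'$ corresponds to larger spaces, then $\Pi\Pi'=\Pi'\Pi=\Pi'$.

Reveal $Z-\Pi_{U,E}Z$ successively for the pairs
$$(U_{-1},E_0),\ (U_0,E_0),\ (U_0,E_1),\ (U_1,E_1),\ \dots$$
Each pair is determined by what has already been revealed. Indeed, $r_l$ depends only on the values of $Z$ on $E_l$, and $s^*_{l+1}$ depends only on $\langle r_l,Z(\cdot)\rangle$.

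At every stage, the conditional law of $\Pi Z$ is that of $\Pi\tilde Z$, for an independent copy $\tilde Z$ of $Z$. This follows by induction: conditionally on the past, the next projection $\Pi'$ is deterministic, and $\Pi'\tilde Z$ is independent of $\Pi\tilde Z-\Pi'\tilde Z$.

Take copies $G'_k$ of $G$, independent of each other and of $Z$, and set
$$G_k(s)=\langle v_k,Z(\delta_s-P_{E_k}\delta_s)\rangle+G_k'(P_{E_k}\delta_s).$$
If $r_k=0$, stop revealing and set $\beta_k=0$ and $G_k=G_k'$. Let $\mathcal F_k$ be generated by the stages up to $(U_{k-1},E_k)$ and by $G'_0,\dots,G'_{k-1}$. Then $\beta_k$ and $v_k$ are $\mathcal F_k$-measurable, and $G_k$ is $\mathcal F_{k+1}$-measurable. Since $v_k$ is a unit vector orthogonal to $U_{k-1}$, the conditional law of $G_k$ given $\mathcal F_k$ is that of $G$.

When $r_l\ne0$, every finitely supported measure $\varphi\perp E_l$ satisfies
$$f_l(\varphi)=Y_l(\varphi),\qquad Y_l:=\frac{\|r_l\|^2}{\sqrt m}\sum_{k\le l}\beta_kG_k. \tag{15}$$

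**c) Probability estimates.** The norm $\|G\|_{C^1}$ is the supremum of the standard normal variables $\pm G(s)$ and $\partial_vG(s)$, for $s\in\mathcal B$ and $\|v\|=1$. This family has $L^2$ covering numbers at most $(CR/t)^{2d}$ at scale $t\le2$. Dudley's entropy bound and the Borell–TIS inequality [1, Theorems 1.3.3 and 2.1.1] give
$$\mathbb E\|G\|_{C^1}\le C\sqrt{d\ln R},\qquad\mathbb P\big(\|G\|_{C^1}>\mathbb E\|G\|_{C^1}+t\big)\le\mathrm e^{-t^2/2}.$$
Let $u=C_1(d\ln R+\ln(\kappa/p))^{1/2}$, with $C_1$ a large absolute constant.

Fix $l$ and $T>0$. Define
$$\beta'_k=\beta_k\mathbf 1\Big\{\sum_{j\le k}\beta_j^2\le T\Big\},\qquad W=\sum_{k\le l}\beta_k'G_k.$$
With another independent copy $G'$, both fields $W\pm(T-\sum_{k\le l}\beta_k'^2)^{1/2}G'$ have the law of $\sqrt T\,G$. To see this, fix a finitely supported $\varphi$. Successive conditioning shows that
$$\mathbb E\exp\Big(\mathrm iW(\varphi)+\tfrac12\|\varphi\|^2\sum_{k\le l}\beta_k'^2\Big)=1,$$
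so both characteristic functionals equal $\mathrm e^{-T\|\varphi\|^2/2}$. As $W$ is the average of the two fields,
$$\mathbb P(\|W\|_{C^1}>u\sqrt T)\le2\,\mathbb P(\|G\|_{C^1}>u).$$

Take a union bound over $l<K$ and the powers of two $T\in[1/(4\|a\|_2^2),18/a_{\min}^2]$. There are at most $C\kappa^3$ pairs, since $K\le\kappa^2$. Using the value of $T$ with $T/2<\|r_l\|^{-2}\le T$, we obtain, with probability at least $1-p/2$,
$$\|Y_l\|_{C^1}\le u\|r_l\|\sqrt{2/m}\quad\text{for all $l<K$ with }a_{\min}/3\le\|r_l\|\le2\|a\|_2. \tag{16}$$

Next, Lemmas A.1 and A.2 show that the measure $z$ of any state satisfies
$$|g(z)|\le2\sqrt K\,\|g\|_{C^1}\|z\|\qquad\text{for all }g\in C^1(\mathcal B). \tag{17}$$
Let $\mathcal T$ be the set of these measures, nonzero and normalized. Gordon's theorem [10, Theorem 9.21] states that
$$\mathbb P\Big(\inf_{z\in\mathcal T}\|Z(z)\|<\frac m{\sqrt{m+1}}-\mathbb E\sup_{z\in\mathcal T}G(z)-t\Big)\le\mathrm e^{-t^2/2}.$$
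It applies to finite subsets of $\mathcal T$, hence to $\mathcal T$ by separability. By (17), the expectation is at most $C\sqrt{Kd\ln R}$. Also, $m\|y\|^2/\|x_0\|^2$ is a $\chi^2_m$ variable, and $\|x_0\|\le1.05\|a\|_2$. Under the assumption on $m$, we thus have, with probability at least $1-p/2$,
$$\|Az\|\ge\|z\|/2\ \text{ for every state},\qquad\|y\|\le2\|a\|_2. \tag{18}$$

**d) Form of the correlation.** Assume (16) and (18), and suppose that the first $l<K$ positions are labelled as in Proposition B.2. Let $S$ be the span of their Dirac masses, and let $\bar z=x_0-P_Sx_0$. This is the measure of a state, and it has minimal norm in $x_0+S$. By (18) and Lemma A.2,
$$a_{\min}/3\le\|\bar z\|/2\le\|r_l\|\le2\|a\|_2.$$
So (16) applies, and (17) gives $|Y_l(\bar z)|\le Cu\sqrt{K/m}\,\|r_l\|^2\le\|r_l\|^2/2$.

Decompose $\delta_s$ along $S$, $\bar z$ and $E_l^\perp$. The functional $f_l$ vanishes on $S$, and $f_l(\bar z)=\|r_l\|^2$. With (15), this gives
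$$f_l(s)=\lambda\langle\bar z,\delta_s\rangle-Y_l(P_S\delta_s)+Y_l(s),\qquad\lambda=\frac{\|r_l\|^2-Y_l(\bar z)}{\|\bar z\|^2}\ge\frac{\|r_l\|^2}{2\|\bar z\|^2}.$$
There is $\hat z\in S$ such that $Y_l(P_S\delta_s)=\langle\hat z,\delta_s\rangle$ for all $s$. Hence $f_l/\lambda$ has the required form, with $z=\bar z-\hat z/\lambda\in x_0+S$ and $g=Y_l/\lambda$. Finally,
$$\|g\|_{C^1}\le\frac{Cu\|\bar z\|^2}{\sqrt m\,\|r_l\|}\le\frac{Cu\|a\|_2}{\sqrt m},$$
and (14) follows from the assumption on $m$. □

*Proof of (ii).* We have $\langle A\delta_s,A\delta_t\rangle=h(s,t)+\Xi(s-t)$, where
$$\Xi(u)=\frac1m\sum_j\cos\langle\omega_j,u\rangle-\mathrm e^{-\|u\|^2/2}.$$
Let $\tau=\zeta/(3L)$. We bound $\partial_v^k\Xi(u)$ for $k\le2$, $\|u\|\le2R$ and $\|v\|\le1$ by a net argument, as in [14].

For fixed $(k,u,v)$, this is an average of independent centered variables with sub-exponential norm at most $C$. By Bernstein's inequality, its modulus exceeds $\tau/2$ with probability at most $2\mathrm e^{-cm\tau^2}$.

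As a function of $(u,v)$, it has Lipschitz constant at most $C(1+m^{-1}\sum_j\|\omega_j\|^3)$. By Markov's inequality, this constant is at most $Cd^{3/2}/p$ with probability at least $1-p/2$. Take a union bound over a net with at most $(Cd^{3/2}R/(p\tau))^{2d}$ points. Under the assumption on $m$, with probability at least $1-p$, the function $\Xi$, its gradient and its Hessian have norm at most $\tau$ on $B(0,2R)$.

On this event, consider any admissible signal and the least-squares state. Then $f_l(s)=\langle z,\delta_s\rangle+g(s)$, with $g(s)=\int\Xi(s-t)\,\mathrm dz(t)$. By Lemma A.1,
$$\|g\|_{C^1}\le1.6\,\tau\sum_i\|\pi_i\|\le1.6\,\tau\Lambda La_{\min},$$
which implies (14). □

## E. Appendix: Proof of Theorem 4.1

**a) The operator.** Place the origin at the center of $\mathcal D_0$, and let $n=\lceil\ln K\rceil$. The map
$$\psi(s)=\mathrm e^{-\|s\|^2/2}\big(s^{\otimes k}/\sqrt{k!}\big)_{k\ge0}$$
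satisfies $\langle\psi(s),\psi(t)\rangle=h(s,t)$. Let $\psi_n$ retain its blocks with $k<n$.

Let $u_0,\dots,u_n$ be points with spacing $1/n$ on a diameter of $\mathcal D_0$. Choose a cosine $g$ with $g(u_j)=2(-1)^j/K$ and $\|g\|_{C^1}\le Cn/K$.

By Lemma A.4, there is an orthogonal projection $P$ of finite rank with $Px_0=x_0$ and $\|z-Pz\|^2\le\|z\|^2/K$ for all secants $z$, of any order, supported in $\mathcal D_1$. Writing $z_0,z_1$ for the restrictions of $z$ to $\mathcal D_0,\mathcal D_1$, we define the finite-rank operator
$$Az=\big(\psi_n(z_0),\ Pz_1+g(z_0)\,x_0\big).$$

**b) The RIP.** Let $z\in\mathcal S(\Sigma_{K',\epsilon/3})$. As $\mathcal D_0$ has diameter $1\le\epsilon/3$, the measure $z_0$ is a dipole. On $\mathcal D_0$, block $k$ of $\psi$ and its directional derivatives have norm at most $2/\sqrt{k!}$. Apply Lemma A.1 to the component of $\psi-\psi_n$ along any unit vector, and to $g$. Since $\|x_0\|^2\le1.1K$, we get
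$$\|(\psi-\psi_n)(z_0)\|^2\le\frac C{n!}\|z_0\|^2\le\frac CK\|z_0\|^2,\qquad|g(z_0)|\,\|x_0\|\le\frac{Cn}{\sqrt K}\|z_0\|.$$
Hence $\|Az\|^2=(1+O(n/\sqrt K))(\|z_0\|^2+\|z_1\|^2)$.

By Lemma A.4, the normalized measures $z_1$ have a finite $1/(2K)$-net of measures on $\mathcal D_1$. By Lemma A.1, the scalar product of each element of this net with unit dipoles in $\mathcal D_0$ tends uniformly to zero as $\mathcal D_0$ moves away. For a large enough distance, $|\langle z_0,z_1\rangle|\le\|z_0\|\|z_1\|/K$. This proves (i).

**c) The run.** We have $y=(0,x_0)$. Suppose that all positions selected so far lie in $\mathcal D_0$, and that the residual is nonzero. It has the form $r=(q,\lambda x_0)$, and $\|r\|^2=\langle r,y\rangle=\lambda\|x_0\|^2$ gives $\lambda>0$.

On $\mathcal D_1$, Lemma A.2 gives $|f(s)|=\lambda|\langle x_0,\delta_s\rangle|\le1.1\lambda$. On $\mathcal D_0$,
$$f(s)=\langle q,\psi_n(s)\rangle+\lambda\|x_0\|^2g(s).$$
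Along the chosen diameter, the first term is a Gaussian times a polynomial of degree less than $n$. It cannot have the sign strictly opposite to $g$ at all $n+1$ points $u_j$, since that would require $n$ sign changes. So, for some $j$,
$$|f(u_j)|\ge2\lambda\|x_0\|^2/K\ge1.8\lambda.$$
The next position therefore lies in $\mathcal D_0$. Its atom has a nonzero correlation with $r$, so it enlarges the span of the selected atoms. As $A$ has finite rank, the residual vanishes after finitely many steps. □
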